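\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\Alg}{\texttt{OverlapVote}}

\title{Private Prediction with Nearly Linear Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private predictor keeps its model hidden and answers a stream of classification queries. The standard way to build one is a noisy vote among classifiers trained on disjoint parts of the data. This squares the cost of the non-private learner, both in private everlasting prediction [Naor et al., NeurIPS 2023] and in private online prediction [Kaplan et al., NeurIPS 2023].

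We give a voting mechanism in which the training sets overlap. It is private for every base learner and every adaptive adversary, and it protects the queries as well as the training data. For every constant $\gamma>0$ it has the following consequences, stated up to polylogarithmic factors. First, every class of Littlestone dimension $d$ has a private predictor that serves an endless, adversarially chosen, realizable stream with $d^{1+\gamma}$ mistakes. The previous bound was $d^2$, and $\Omega(d)$ mistakes are unavoidable even without privacy. Second, every PAC learner with sample complexity $m$ can be turned, as a black box and in polynomial time, into a private predictor that answers $T$ arbitrary queries from $m^{1+\gamma}+\sqrt{mT}$ examples. The previous bound for such a transformation was $m\sqrt T$.
\end{abstract}

\section{Introduction}

A learning algorithm turns labeled examples into a rule for labeling new points. When the examples are drawn from a fixed distribution, its cost is its sample complexity~\cite{Val84}. When an adversary presents them one at a time, its cost is the number of mistakes it makes, and the best possible mistake bound for a concept class is its Littlestone dimension~\cite{Lit88}.

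If the examples describe people, we would like the rule to be differentially private~\cite{DMNS06,KLNRS08}. Publishing such a rule can be expensive. For thresholds over an infinite domain it is impossible~\cite{BNSV15,ALMM19}.

\paragraph{Private prediction.}
Dwork and Feldman~\cite{DF18} suggested releasing only the predictions. Naor, Nissim, Stemmer and Yan~\cite{NNSY23} showed that a predictor can then answer an endless stream of i.i.d.\ queries, from a training set whose size is quadratic in the VC dimension. Kaplan, Mansour, Moran, Nissim and Stemmer~\cite{KMMNS23} studied the online model, in which the stream is arbitrary and each label is revealed after the prediction. Their mistake bound is quadratic in the Littlestone dimension.

\paragraph{The quadratic overhead.}
Both squares come from the sample-and-aggregate method~\cite{NRS07,PAEGT17,BTT18}. To answer $T$ contested queries, one takes a noisy vote among about $\sqrt T$ classifiers, called \emph{teachers}, which are trained on disjoint samples. If a teacher needs $m$ examples, the vote needs $m\sqrt T$. In the everlasting model the number of answers must exceed the number of examples. In the online model every example given to a teacher is paid for by a contested round. In both cases $T\approx m\sqrt T$, so $T\approx m^2$. We ask whether this loss is a cost of privacy or only a cost of keeping the samples disjoint.

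\subsection{Our contributions}

We show that almost all of the loss can be avoided. Below, $\gamma>0$ is an arbitrary constant, and $\tilde O$ hides polylogarithmic factors whose degree depends on $\gamma$.

\paragraph{Everlasting prediction on adversarial streams.}

\begin{theorem}[informal version of Theorem~\ref{thm:online}]\label{thm:introOnline}
Every class of Littlestone dimension $d$ has an $(\eps,\delta)$-private online predictor that runs forever and, against any adaptive realizable adversary, makes at most $d^{1+\gamma}\eps^{-2-\gamma}\cdot\mathrm{polylog}(t/\delta)$ mistakes in the first $t$ rounds, for all $t$.
\end{theorem}

Every predictor, private or not, can be forced to make $d/2$ mistakes in expectation. So the exponent of $d$ in the optimal private mistake bound is $1$, as it is without privacy.

\paragraph{Efficient prediction from any learner.}

\begin{theorem}[informal version of Theorem~\ref{thm:batch}]\label{thm:introBatch}
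Given black-box access to a PAC learner with sample complexity $m$, one can privately answer $T$ adaptive queries, in polynomial time, from $\tilde O(m^{1+\gamma}+\sqrt{mT})$ labeled examples. All hypotheses used by the predictor are accurate, however the queries are chosen.
\end{theorem}

Thus a training set only slightly larger than the non-private one supports $m$ queries, where disjoint teachers need $m^{3/2}$ examples. For longer streams the saving is a factor of $\sqrt m$.

\paragraph{A generic construction.}
Both theorems use one algorithm, \Alg. It has three parts.
\begin{itemize}
\item \textbf{Voting.} A query is answered by a noisy vote of teachers trained on random subsets of the data. The subsets overlap heavily, so an \emph{average} record has very little influence on the vote.
\item \textbf{Charging.} Some records may have much more influence. We view a teacher's answer as a function of its subset and expand it in the Fourier basis. Every set of at most $k=O(1/\gamma)$ records has a noisy counter, which accumulates the damped Fourier weight of its supersets.
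\item \textbf{Banning.} When a counter crosses its threshold, the set is banned: no later teacher is trained on all of its members together.
\end{itemize}
The main difficulty is that the counters depend on the data, so the bans could themselves leak. We show that the counters of size $j+1$ limit the leakage of the counters of size $j$, and that the damping ends this regress after $k$ steps.

\subsection{Related work}

\paragraph{Private online learning.}
The benchmark for Theorem~\ref{thm:introOnline} is the $\tilde O(d^2/\eps^2)$ bound of~\cite{KMMNS23}. Sanyal~\cite{San26} gives a private predictor against oblivious adversaries whose mistake bound is independent of the horizon and doubly exponential in $d$. For learners that publish their hypotheses, against oblivious adversaries, see~\cite{GL21}, the polynomial bound of~\cite{Lyu25}, and the $\tilde O(\log^{3/2}|\CCC|)$ bound of~\cite{AFKT23} for a finite class $\CCC$. Moran and Yan~\cite{MY26} obtain a nearly linear bound for private PAC learning of Littlestone classes.

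\paragraph{Additional works on private prediction.}
The $m\sqrt T$ bound comes from~\cite{DF18,BTT18}. Yan~\cite{Yan26} makes the dependence on $T$ polylogarithmic for oblivious queries, and for adaptive queries in the case of halfspaces. These results have a larger polynomial dependence on the dimension and use more than black-box access to a learner.

\paragraph{Techniques.}
The average-case stability of a vote over random subsamples is known~\cite{SBW24}. Records with large influence are reweighted in work on private U-statistics~\cite{CLPS24}. Retiring records that have exhausted a personal budget appears in~\cite{KMS21,FZ21}, and resembles degree truncation for node privacy~\cite{KNRS13}. To our knowledge, the hierarchy of Fourier counters and the banning of combinations of records are new.

\subsection{Discussion and open problems}

\begin{enumerate}
\item We do not reach $\gamma=0$. The degree of our polylogarithmic factors is $2^{O(1/\gamma)}$, so the results are asymptotic.
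\item The predictor of Theorem~\ref{thm:introOnline} is not efficient, whereas the quadratic transformation of~\cite{KMMNS23} preserves efficiency. Our bound also grows polylogarithmically with time. We do not know whether either feature is necessary.
\item Theorem~\ref{thm:introBatch} has a finite horizon. It does not by itself give an efficient everlasting predictor from a fixed training set and unlabeled queries.
\end{enumerate}

\section{Preliminaries}

\subsection{Preliminaries from differential privacy}

Random variables $R_0,R_1$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[R_b\in E]\le e^\eps\Pr[R_{1-b}\in E]+\delta$ for every event $E$ and both $b\in\{0,1\}$. Throughout, $\alpha,\beta,\eps,\delta,\gamma\in(0,1)$. Running times assume unit-cost real arithmetic and sampling from standard distributions.

\subsection{Preliminaries from learning}

A concept class $\CCC$ is a set of functions $X\to\{0,1\}$. A \emph{record} is a pair $z=(x,y)\in X\times\{0,1\}$. A sequence of records is \emph{realizable} if each finite prefix is labeled by some concept in $\CCC$. For indexed records and a set $Y$ of indices, $z_Y$ is the corresponding subsequence. We write $\error_\DDD(c,h)=\Pr_{x\sim\DDD}[h(x)\ne c(x)]$.

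\begin{definition}[PAC learner~\cite{Val84}]
A \emph{PAC learner for $\CCC$ with sample complexity $m$} is a randomized algorithm that, for every $c\in\CCC$ and every distribution $\DDD$, given $m$ i.i.d.\ points from $\DDD$ labeled by $c$, outputs with probability at least $1/2$ a hypothesis $h$ with $\error_\DDD(c,h)\le1/4$. The hypothesis need not belong to $\CCC$.
\end{definition}

\section{Towards overlapping teachers}

This section begins with an informal account of why the construction has the form it has.

Suppose that a teacher receives each of $n$ records with probability $p=m/n$, and let $f$ be its expected answer to a query. By Parseval's identity, the squared changes in $f$ caused by deleting single records sum to $O(p)$. Over $T$ queries, an average record therefore accumulates squared influence $O(pT/n)$. This is small once $n\gg\sqrt{mT}$.

Privacy must hold for every record, however. A legitimate learner may break ties according to the record of smallest hash value in its sample. One record then controls a $p$ fraction of every contested vote, exactly as with disjoint teachers. So influential records have to be found and removed.

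Removal creates a new problem. Suppose that record $i$ is influential only in teachers that also contain record $j$. Removing $i$ reveals that $j$ is present. Removing it secretly changes the influence of other records and may start a cascade. We instead forbid teachers to contain both $i$ and $j$. This affects only teachers containing $j$, so the analysis of $j$'s privacy can treat the ban as part of $j$'s own data, and likewise for $i$. The ban must still be private with respect to a third record. This leads to triples, and so on.

\subsection{A definition of private prediction}

A \emph{predictor} receives $n\ge0$ initial records. In round $t$ it receives a query $x_t$ and outputs a bit $\hat y_t$. In the \emph{online model} it then receives a label $y_t$, and it makes a \emph{mistake} if $\hat y_t\ne y_t$. In the \emph{unlabeled model} it receives no label.

\begin{definition}[private predictor, following~\cite{NNSY23,KMMNS23}]\label{def:privacy}
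An adversary chooses the initial records and then, adaptively, the queries and labels. It may choose $y_t$ after seeing $\hat y_t$. At most once it issues a \emph{challenge}: for one initial position, or at the start of one round, it names two records $z^0,z^1$. The predictor is given $z^b$, where $b$ is a secret bit. The prediction of a challenge round is withheld, and the adversary sees all other predictions. The predictor is \emph{$(\eps,\delta)$-private} if, for every adversary and every finite number of rounds, the adversary's views for $b=0$ and $b=1$ are $(\eps,\delta)$-indistinguishable.
\end{definition}

In the unlabeled model this is the privacy requirement of~\cite{NNSY23}. The inputs in this definition need not be realizable.

\section{Tools from prior works}

\paragraph{Fourier expansion on the biased cube~\cite[Chapter 8]{OD14}.}
We write $Y\subseteq_pW$ for a random subset that contains each element of $W$ independently with probability $p$. For a function $g$ from sets to $[0,1]$ and for $B\subseteq W$, let
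\[
\hat g_W(B)=\E_{Y\subseteq_pW}\big[g(Y)\chi_B(Y)\big],\qquad
\chi_B(Y)=\prod_{i\in B}\frac{\one[i\in Y]-p}{\sqrt{p(1-p)}}.
\]
We set $\hat g_W(B)=0$ if $B\not\subseteq W$. On subsets of $W$ we have $g=\sum_B\hat g_W(B)\chi_B$, and Parseval's identity gives $\sum_B\hat g_W(B)^2\le1$. Fixing the elements of a set $R\subseteq W$ to be absent gives, for $B\subseteq W\setminus R$,
\begin{equation}\label{eq:restrict}
\hat g_{W\setminus R}(B)=\sum_{R'\subseteq R}\Big(-\sqrt{\tfrac p{1-p}}\Big)^{|R'|}\hat g_W(B\cup R').
\end{equation}

\paragraph{Tree counters~\cite{DNPR10,CSS11}.}
A tree counter with noise $\sigma$ receives one number in each of $T$ rounds. At the end of each dyadic interval of rounds it computes a \emph{node}: the sum of the inputs in that interval plus independent $N(0,\sigma^2)$ noise. Its \emph{reading} after round $t$ is the sum of the nodes in the dyadic partition of $[1,t]$. There are at most $2T$ nodes, in at most $1+\log_2T$ levels. The intervals of one level are disjoint, and a reading uses at most one node per level.

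\begin{lemma}[Littlestone~\cite{Lit88}]\label{lem:soa}
If $\CCC$ has Littlestone dimension $d$, there is a map $\LLL$ from sequences of records to functions $X\to\{0,1\}$ with the following property. No realizable sequence $z_1,\dots,z_{d+1}$ satisfies $\LLL(z_1,\dots,z_{j-1})(x_j)\ne y_j$ for all $j\le d+1$.
\end{lemma}

\begin{lemma}[boosting, see~\cite{SF12}]\label{lem:boost}
There is a polynomial-time procedure that, given at most $n$ records, runs for $O(\log(2n))$ stages. In each stage it proposes a distribution on the records and receives a hypothesis. If each hypothesis has error at most $1/4$ on the distribution of its stage, their majority vote is correct on all the records.
\end{lemma}

\section{A generic construction}

A \emph{base predictor} is any function $g$ that maps a sequence of records and a query to a number in $[0,1]$. The initial records have indices $1,\dots,n$, and the record of round $t$ has index $n+t$. For a set $Y$ of indices we write $g_t(Y)=g(z_Y,x_t)$.

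\paragraph{Parameters.}
Fix an integer $k\ge1$ and a horizon $T$. Let $C_k$ be a sufficiently large constant depending only on $k$, and put
\[
L=C_k\ln\frac{2(n+T)}{\beta\delta},\qquad
\tau_j=L^{8(2^k-2^{j-1})}\quad(1\le j\le k+1),\qquad\tau=\tau_1.
\]
Then $\tau_1>\dots>\tau_k\ge L^8$ and $\tau_{k+1}=1$, and
\begin{equation}\label{eq:hierarchy}
\tau\cdot\tau_{j+1}/\tau_j^2=L^{-8}\qquad(1\le j\le k).
\end{equation}
Each application chooses $\theta\in(0,1]$, a damping factor $\lambda\in(0,1/2]$ and a budget $H\ge\tau$, subject to $H\lambda^{k+1}\le1$. We set
\[
\tau_0=H,\qquad r=\eps/4,\qquad q=\theta/\tau,\qquad p=r\lambda/\tau^3.
\]

\paragraph{Teachers and charges.}
The state of the algorithm is a set $U$ of stored indices and a family $\FFF$ of \emph{banned} sets. For a set $V$ define
\[
\phi_\FFF(V)=V\setminus\bigcup\{A\in\FFF:A\subseteq V\}.
\]
A teacher's training set $Y$ is drawn in three steps:
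\[
V\subseteq_qU,\qquad W=\phi_\FFF(V),\qquad Y\subseteq_pW.
\]
Using the state at the start of round $t$, define the vote $f_t$, the weight $\mu_t(B)$ of a set $B$, and the charge $c_t(A)$ of a set $A$ with $1\le|A|\le k$:
\[
f_t=\E[g_t(Y)],\qquad
\mu_t(B)=\lambda^{|B|}\,\E_V\big[\hat g_{t,W}(B)^2\big],\qquad
c_t(A)=\sum_{B\supseteq A,\ |B|\le k}\mu_t(B).
\]
We also set $c_t(\emptyset)=1$. A banned set is never contained in $W$, so its charge is zero.

\begin{framed}
\noindent\textbf{Algorithm \Alg}
\begin{enumerate}
\item Put each initial index in $U$ independently with probability $r$. Let $\FFF=\emptyset$. For every $A\subseteq[n+T]$ with $0\le|A|\le k$, start a tree counter with noise $\tau_{|A|}/L^2$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $x_t$. Let $\pi_t=1/(1+e^{-4L(f_t-1/2)})$. Output $\hat y_t\sim\mathrm{Ber}(\pi_t)$.
\item Receive $y_t$. (In the unlabeled model set $y_t=0$.) Draw $y'_t\sim\mathrm{Ber}(\pi_t)$ and a \emph{gate} $a_t\sim\mathrm{Ber}(r)$, independently. The round is \emph{charged} if $a_t=1$ and $y'_t\ne y_t$.
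\item Give the counter of each $A$ the input $c_t(A)$ if the round is charged, and $0$ otherwise.
\item In the online model, if the round is charged, add $n+t$ to $U$.
\item Add to $\FFF$ every nonempty $A$ whose reading is at least $\tau_{|A|}$. If the reading of $\emptyset$ is at least $H$, \emph{halt}: answer $0$ from now on.
\end{enumerate}
\end{enumerate}
\end{framed}

\begin{theorem}[privacy of \Alg]\label{thm:privacy}
For every base predictor, and in both models, \Alg\ is $(\eps,\delta)$-private.
\end{theorem}

\begin{theorem}\label{thm:online}
For every $\gamma$ there is a constant $K$ such that the following holds. Every class $\CCC$ of Littlestone dimension $d\ge1$ has an $(\eps,\delta)$-private online predictor, with no initial records and no horizon, such that against every adaptive adversary that produces a realizable stream, with probability at least $1-\beta$, for all $t$ the number of mistakes in the first $t$ rounds is at most
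\[
K\cdot\frac{d^{1+\gamma}}{\eps^{2+\gamma}}\cdot\log^K\frac{4t}{\beta\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:batch}
For every $\gamma$ there is a constant $K$ such that the following holds. Given a PAC learner for $\CCC$ with sample complexity $m$, there is an $(\eps,\delta)$-private predictor for $T$ rounds of the unlabeled model that uses
\[
n\le K\cdot\frac{m^{1+\gamma}+\sqrt{mT}}{\alpha^2\eps^2}\cdot\log^K\frac{4mT}{\alpha\beta\eps\delta}
\]
initial records. It selects a hypothesis $h_t$ before round $t$ and answers $h_t(x_t)$. If the initial records are i.i.d.\ from $\DDD$ and labeled by $c\in\CCC$, then for arbitrary adaptive queries
\[
\Pr\big[\error_\DDD(c,h_t)\le\alpha\text{ for all }t\le T\big]\ge1-\beta.
\]
The running time is polynomial in $n$, $T$ and $\log(1/\beta\delta)$, where a call to the learner or to one of its hypotheses counts as one step.
\end{theorem}

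We prove Theorem~\ref{thm:privacy} in Appendix~\ref{app:privacy}, Theorem~\ref{thm:online} in Appendix~\ref{app:online}, and Theorem~\ref{thm:batch} in Appendix~\ref{app:batch}.

\appendix

\section{Some technical facts}

Constants hidden in $O(\cdot)$ depend on $k$ but not on $C_k$. We call an event \emph{rare} if its probability is at most $\beta\delta/100$. By the choice of $L$, every event of probability at most $(2(n+T))^{O(1)}e^{-L}$ is rare.

The first two lemmas are standard. The second is the moment method used for concentrated differential privacy~\cite{BS16}.

\begin{lemma}\label{lem:mart}
Let $Z_1,\dots,Z_N\in[0,1]$ be adapted to a filtration, and let $\bar Z_i$ be the mean of $Z_i$ given the past. For $s>0$, each of the events $\sum Z_i>2\sum\bar Z_i+s$ and $\sum\bar Z_i>2\sum Z_i+2s$ has probability at most $e^{-s}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\sum(Z_i-2\bar Z_i)$ and $\exp\sum(\bar Z_i/2-Z_i)$ are supermartingales. Apply Markov's inequality.
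\end{proof}

\begin{lemma}\label{lem:cost}
Let $P,Q$ be two laws of a finite random sequence. Suppose that, given the past, every entry is of one of three kinds, with the following \emph{cost} $v$.
\begin{enumerate}
\item It has the same law under $P$ and $Q$. Then $v=0$.
\item It is Gaussian with variance $\sigma^2$ under both, and the means differ by $\Delta$. Then $v=\Delta^2/\sigma^2$.
\item It is a bit with mean $\pi$ under $P$, and its log-odds under $P$ and $Q$ differ by $u$. Then $v=u^2\min(\pi,1-\pi)$ if $|u|\le1/L$, and $v=\infty$ otherwise.
\end{enumerate}
Then every event $E$ satisfies $P(E)\le e\cdot Q(E)+P\big(\sum v>L^{-2}\big)+e^{3-L}$.
\end{lemma}
\begin{proof}
We claim that the conditional likelihood ratio $\rho$ of each entry satisfies $\E_P[\rho^L]\le e^{3L^2v}$. For a Gaussian, $\ln\E_P[\rho^L]=L(L+1)v/2$. For a bit with log-odds $z$ under $P$ and $z-u$ under $Q$, put $\psi(z)=\ln(1+e^z)$. Then
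\[
\ln\E_P[\rho^L]=\psi(z+Lu)-\psi(z)+L\big(\psi(z-u)-\psi(z)\big).
\]
The first-order terms cancel. Also $|(\ln\psi'')'|\le1$ and $\psi''(z)=\pi(1-\pi)$. So for $|u|\le1/L$ the expression is at most $e(L^2+L)v/2\le3L^2v$.

Let $\Lambda$ be the log-likelihood ratio of the whole sequence. By the claim, $\E_P\exp(L\Lambda-3L^2\sum v)\le1$. Thus $P(\Lambda>1\text{ and }\sum v\le L^{-2})\le e^{3-L}$. Finally, $P(E\cap\{\Lambda\le1\})\le e\cdot Q(E)$.
\end{proof}

We now turn to the counters. Define the following good event.

\begin{framed}
\noindent\textbf{Event $E_1$:} in every round, the reading of every set $A$ is within $\tau_{|A|}/4$ of the sum of its charges over the charged rounds so far.
\end{framed}

Except on a rare event, every Gaussian is within $\sqrt{2L}$ standard deviations of zero. A reading sums at most $L$ nodes, so its error is then at most $\tau_{|A|}\sqrt{2/L}\le\tau_{|A|}/8$. Hence the complement of $E_1$ is rare.

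Let $M$ be the number of charged rounds in the run, and let $C(A)$ be the sum of $c_t(A)$ over these rounds. Let $\Gamma(i)$ be the set of indices other than $i$ that share a banned set with $i$ at the end of the run.

\begin{claim}\label{clm:counters}
On $E_1$ the following hold.
\begin{enumerate}
\item $M\le2H$, and $C(A)\le2\tau_{|A|}$ for all $A$. If the algorithm halts then $M\ge3H/4$.
\item At most $2\lambda M/\tau$ singletons are banned.
\item $|\Gamma(i)|\le\tau$ for every $i$.
\end{enumerate}
\end{claim}
\begin{proof}
A total grows by at most $1$ per round. It stops growing once the reading reaches $\tau_{|A|}$, because then $A$ is banned or the algorithm halts. A reading of $\tau_{|A|}$ requires a total of at least $3\tau_{|A|}/4$. This gives Item 1, and shows that every banned set has $C(A)\ge\tau_{|A|}/2$.

Since $b\lambda^b\le\lambda$ for integers $b\ge1$, Parseval's identity gives $\sum_ic_t(\{i\})\le\lambda$. So $\sum_iC(\{i\})\le\lambda M$, and Item 2 follows.

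Finally, $\sum_{A\ni i}C(A)\le2^{k-1}C(\{i\})\le2^k\tau$. So at most $2^{k+1}\tau/L^8$ banned sets contain $i$. Each has at most $k$ elements, which gives Item 3.
\end{proof}

For the accuracy proofs we couple the teachers of all rounds. Draw \emph{marks} $V^*\subseteq_q[n+T]$ and $Y^*\subseteq_p[n+T]$, independently of each other and of the run. Let $(U_t,\FFF_t)$ be the state at the start of round $t$, and put
\[
Y^\circ_t=Y^*\cap V^*\cap U_t,\qquad Y_t=Y^*\cap\phi_{\FFF_t}(V^*\cap U_t).
\]
Then $Y_t\subseteq Y_t^\circ$, and $Y_t$ is distributed as a teacher's training set in round $t$. The same notation applies to the state after the last round.

\begin{claim}\label{clm:lost}
For every run in $E_1$ and every $t$, in expectation over the marks,
\[
\E|Y_t^\circ\setminus Y_t|\le pq\big(2\lambda M/\tau+\theta|U_t|\big).
\]
\end{claim}
\begin{proof}
An index $i\in U_t$ lies in $Y_t^\circ$ with probability $pq$. If $\{i\}$ is not banned, $i$ is then missing from $Y_t$ only if $V^*$ meets $\Gamma(i)$. This has conditional probability at most $q\tau=\theta$. Now use Item 2 of Claim~\ref{clm:counters} for the banned singletons.
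\end{proof}

\section{Privacy analysis: proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

\paragraph{Reduction to a one-sided comparison.}
We may assume that the adversary is deterministic. Let $i^*$ be the index of its challenge record. The algorithm tosses one $\mathrm{Ber}(r)$ coin for this record: its initial admission to $U$, or the gate of its round. If the coin is $0$, the record has no effect on the view. Call the experiment with this coin fixed to $0$ \emph{world $\bot$}, and let $Q$ be the law of the view there. It does not depend on $b$. Call the experiment with the coin fixed to $1$ \emph{world $+$}, with law $P_b$. The view has law $(1-r)Q+rP_b$. We will show that for both $b$ and every event $E$,
\begin{equation}\label{eq:onesided}
P_b(E)\le e\cdot Q(E)+\delta.
\end{equation}
The probability of $E$ then lies between $(1-r)Q(E)$ and $(1+2r)Q(E)+\delta$ for both values of $b$. Since $(1+2r)/(1-r)\le e^\eps$, the theorem follows. From now on fix $b$.

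\paragraph{The transcript.}
We prove~\eqref{eq:onesided} for a transcript that contains more than the view. It lists, in order:
\begin{itemize}
\item the admission coins of the initial records other than $i^*$;
\item the bits $\hat y_t,y'_t,a_t$ of every round other than the challenge round;
\item all counter nodes, except those computed after the challenge is issued for sets that contain $i^*$.
\end{itemize}
Let $\omega$ be the remaining randomness, namely an independent array of Gaussians for the omitted nodes and uniform variables for the bits of the challenge round. We apply Lemma~\ref{lem:cost} for each fixed $\omega$ and then average over $\omega$. It therefore suffices to show that in world $+$ the total cost is at most $L^{-2}$, except on two rare events.

Given $\omega$, a prefix of the transcript determines the state in both worlds. The two states agree on all stored records other than $i^*$, on all banned sets that avoid $i^*$, and on whether the algorithm has halted. In world $\bot$ the index $i^*$ is never stored, so banned sets containing it play no role there. Symbols without a superscript refer to world $+$, and the superscript $\bot$ refers to the other world. Assume that $E_1$ holds in world $+$, and write $\Gamma=\Gamma(i^*)$ and $\kappa=4r/\tau^2$.

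\paragraph{The effect of the challenge on one round.}

\begin{claim}\label{clm:round}
For every round $t$ other than the challenge round there is a nonnegative function $\nu_t$ on sets with the following properties, where $\nu_t[A]=\sum_{B\supseteq A}\nu_t(B)$.
\begin{enumerate}
\item $\nu_t(B)\le\mu_t(B)\big(\one[i^*\in B]+2q\one[B\cap\Gamma\ne\emptyset]\big)$, and $\sum_B\lambda^{-|B|}\nu_t(B)\le1$.
\item $(f_t-f_t^\bot)^2\le\kappa\,\nu_t[\emptyset]$.
\item If $1\le|A|\le k$, then $|c_t(A)-c_t^\bot(A)|\le2\nu_t[A]+2\sqrt{\kappa\,c_t(A)\,\nu_t[A]}$.
\end{enumerate}
\end{claim}
\begin{proof}
If $i^*\notin U$, the votes and charges of the two worlds agree and we take $\nu_t=0$. Otherwise draw $V\subseteq_qU$, and use $V\setminus\{i^*\}$ in world $\bot$. Let $W$ and $W^\bot$ be the resulting sets after banned sets are removed. There are three cases.
\begin{itemize}
\item[(a)] $i^*\notin V$. Then $W=W^\bot$.
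\item[(b)] $i^*\in V$, and no banned subset of $V$ contains $i^*$. Then $W=W^\bot\cup\{i^*\}$.
\item[(c)] $i^*\in V$, and some banned subset of $V$ contains $i^*$. Then $W\subseteq W^\bot$ and $W^\bot\setminus W\subseteq\Gamma$.
\end{itemize}
In every case the two sets are nested. Let $W_1$ be the larger, $W_0$ the smaller, and $R=W_1\setminus W_0$. By Claim~\ref{clm:counters}, $|R|\le\tau$. Write $g$ for $g_t$ and define
\[
\nu_t(B)=\lambda^{|B|}\,\E_V\big[\hat g_{W_1}(B)^2\,\one[B\cap R\ne\emptyset]\big].
\]

Case (b) contributes only if $i^*\in B$, and then at most $\mu_t(B)$. Case (c) contributes only if $B$ meets $\Gamma$. The set $W^\bot$ is independent of the event $i^*\in V$, and equals $W$ outside that event. So case (c) contributes at most
\[
\lambda^{|B|}\,\E\big[\hat g_{W^\bot}(B)^2\one[i^*\in V]\big]
=\frac q{1-q}\,\lambda^{|B|}\,\E\big[\hat g_W(B)^2\one[i^*\notin V]\big]\le2q\,\mu_t(B).
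\]
Together with Parseval's identity on $W_1$, this proves Item 1.

Next, since $p/(1-p)\le2p=2r\lambda/\tau^3$,
\[
\sum_{\emptyset\ne R'\subseteq R}\Big(\frac p{(1-p)\lambda}\Big)^{|R'|}\le\Big(1+\frac{2r}{\tau^3}\Big)^\tau-1\le\kappa.
\]
By~\eqref{eq:restrict} and Cauchy--Schwarz, every $B\subseteq W_0$ therefore satisfies
\[
\lambda^{|B|}\big(\hat g_{W_0}(B)-\hat g_{W_1}(B)\big)^2\le\kappa\sum_{\emptyset\ne R'\subseteq R}\lambda^{|B\cup R'|}\,\hat g_{W_1}(B\cup R')^2.
\]
The sets $B\cup R'$ are distinct for distinct pairs $(B,R')$, and all of them meet $R$. Hence, for every $A$,
\begin{equation}\label{eq:diff}
\E_V\sum_{B:\,A\subseteq B\subseteq W_0}\lambda^{|B|}\big(\hat g_W(B)-\hat g_{W^\bot}(B)\big)^2\le\kappa\,\nu_t[A].
\end{equation}
As $f_t-f_t^\bot=\E_V[\hat g_W(\emptyset)-\hat g_{W^\bot}(\emptyset)]$, Item 2 follows from~\eqref{eq:diff} with $A=\emptyset$ and Jensen's inequality.

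For Item 3, split the sum defining $c_t(A)-c_t^\bot(A)$ inside the expectation. A set $B\not\subseteq W_0$ contributes only through $W_1$, and only if it meets $R$. These sets contribute at most $\nu_t[A]$ in absolute value. For $B\subseteq W_0$ use $|a^2-a'^2|\le2|a|\,|a-a'|+(a-a')^2$ with $a=\hat g_W(B)$ and $a'=\hat g_{W^\bot}(B)$. By~\eqref{eq:diff} and Cauchy--Schwarz, these sets contribute at most $2\sqrt{c_t(A)\,\kappa\,\nu_t[A]}+\kappa\,\nu_t[A]$. Finally, $\kappa\le1$.
\end{proof}

\paragraph{The effect on the whole run.}
Let $N(A)$ be the sum of $\nu_t[A]$ over the charged rounds other than the challenge round.

\begin{claim}\label{clm:totals}
We have $N(\emptyset)\le8\tau$. For $1\le j\le k$ we have $\sum_{|A|=j}N(A)\le2^{k+3}\tau$, and $N(A)\le8\tau_{j+1}$ for every $A$ of size $j$ that avoids $i^*$.
\end{claim}
\begin{proof}
We use Item 1 of Claim~\ref{clm:round}, Claim~\ref{clm:counters}, and $q\tau\le1$. All sums over $t$ range over the rounds in the definition of $N$. Large sets are handled by the damping:
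\[
\sum_t\sum_{|B|>k}\nu_t(B)\le2H\lambda^{k+1}\le2,\qquad
\sum_t\sum_{|B|>k}2^{|B|}\nu_t(B)\le2H(2\lambda)^{k+1}\le2^{k+2}.
\]
Small sets are handled by the singleton counters:
\[
\sum_t\sum_{|B|\le k}\nu_t(B)\le C(\{i^*\})+2q\sum_{i\in\Gamma}C(\{i\})\le2\tau+4q\tau^2\le6\tau.
\]
A set $B$ has $2^{|B|}$ subsets, so the first two assertions follow. For the third,
\[
N(A)\le C(A\cup\{i^*\})+2q\,C(A)+2\le2\tau_{j+1}+4+2\le8\tau_{j+1},
\]
where the term $C(A\cup\{i^*\})$ is absent if $j=k$.
\end{proof}

\paragraph{The cost of the counter nodes.}
First ignore the input of the challenge round. The nodes of $\emptyset$ then have equal means in the two worlds. Fix a set $A$ of size $j\ge1$ that avoids $i^*$. For an interval $J$ of rounds, let $N_J(A)$ be the part of $N(A)$ that comes from $J$. By Item 3 of Claim~\ref{clm:round} and Cauchy--Schwarz, the means of the node of $J$ differ by at most $2N_J(A)+2\sqrt{\kappa\,C(A)N_J(A)}$. Over one level of the tree, the squares of these differences sum to at most
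\[
8N(A)\big(N(A)+\kappa\,C(A)\big)\le72\,\tau_{j+1}N(A),
\]
because $\kappa\,C(A)\le1$. There are at most $L$ levels, and the variance of a node is $\tau_j^2/L^4$. By Claim~\ref{clm:totals} and~\eqref{eq:hierarchy}, the cost of all nodes is at most
\[
L\sum_{j=1}^k\frac{L^4}{\tau_j^2}\cdot72\,\tau_{j+1}\cdot2^{k+3}\tau=O(L^{-3}).
\]
The challenge round itself may be charged in world $+$ and is not charged in world $\bot$. Its inputs satisfy $\sum_Ac_t(A)\le2^k+1$. Each input enters at most $L$ nodes, and every node has standard deviation at least $L^6$. Using $(a+a')^2\le2a^2+2a'^2$, the total cost of the nodes remains $O(L^{-3})$.

\paragraph{The cost of the bits.}
The gates and admission coins cost nothing. The log-odds of $\hat y_t$, and of $y'_t$, differ between the worlds by $u_t=4L(f_t-f_t^\bot)$. By case (a) in the proof of Claim~\ref{clm:round}, $|f_t-f_t^\bot|\le q$, so $|u_t|\le1/L$.

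For each round other than the challenge round, let
\[
Z_t=\one[t\text{ is charged}]\cdot\min\big\{1,(f_t-f_t^\bot)^2/\kappa\big\}.
\]
Given everything up to and including $y_t$, the round is charged with probability $r|\pi_t-y_t|\ge r\min(\pi_t,1-\pi_t)$. On $E_1$ we have $(f_t-f_t^\bot)^2/\kappa\le\nu_t[\emptyset]\le1$, and hence $\sum_tZ_t\le N(\emptyset)\le8\tau$. By Lemma~\ref{lem:mart}, outside one more rare event,
\[
\frac r\kappa\sum_t\min(\pi_t,1-\pi_t)\,(f_t-f_t^\bot)^2\le16\tau+2L\le18\tau.
\]
The bits therefore cost at most $2\cdot16L^2\cdot18\tau\kappa/r=O(L^2/\tau)=O(L^{-6})$.

The total cost is $O(L^{-3})$, which is at most $L^{-2}$ when $C_k$ is large. This proves~\eqref{eq:onesided} and Theorem~\ref{thm:privacy}.\qed

\section{The mistake bound: proof of Theorem~\ref{thm:online}}\label{app:online}

We first treat a fixed horizon $T$. Run \Alg\ in the online model with
\[
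n=0,\qquad k=\lceil1/\gamma\rceil,\qquad\theta=\frac1{20},\qquad H=\Big(\frac{d\tau^5}r\Big)^{1+1/k},\qquad\lambda=H^{-1/(k+1)}.
\]
These parameters are admissible. They satisfy $H\lambda=d\tau^5/r$, and so $pqH=d\tau/20$.

\paragraph{The base predictor.}
Bans take records away from teachers, so we need a learner that loses little progress when a record is deleted. We use weighted majority~\cite{LW94} over experts in the style of~\cite{BPS09}.

Let $\LLL$ be the map of Lemma~\ref{lem:soa}. For $J\subseteq Y$, let $\ell(J,Y)$ be the number of indices $i\in Y\setminus J$ with $\LLL(z_{\{j\in J:\,j<i\}})(x_i)\ne y_i$. Define
\[
\Psi(Y)=\sum_{J\subseteq Y}T^{-|J|}2^{-\ell(J,Y)},\qquad
g(z_Y,x)=\frac1{\Psi(Y)}\sum_{J\subseteq Y}T^{-|J|}2^{-\ell(J,Y)}\LLL(z_J)(x).
\]

\begin{claim}\label{clm:potential}
We have $\Psi(\emptyset)=1$, and:
\begin{enumerate}
\item if $z_Y$ is realizable then $\Psi(Y)\ge T^{-d}$;
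\item $\Psi(Y\setminus\{i\})\le2\Psi(Y)$ for every $i\in Y$;
\item if $t$ exceeds all indices in $Y$, then $\Psi(Y\cup\{t\})=\Psi(Y)\big(1-\frac12|g_t(Y)-y_t|+\frac1T\big)$.
\end{enumerate}
\end{claim}
\begin{proof}
For Item 1, scan $Y$ in order and add an index to $J$ whenever $\LLL(z_J)$ errs on it. Then $\ell(J,Y)=0$, and $|J|\le d$ by Lemma~\ref{lem:soa}. Item 2 holds because $\ell(J,Y)\le\ell(J,Y\setminus\{i\})+1$ whenever $i\notin J$. For Item 3, a set $J$ that avoids $t$ loses half its weight exactly when $\LLL(z_J)(x_t)\ne y_t$, and the sets that contain $t$ contribute $\Psi(Y)/T$.
\end{proof}

If $|f_t-y_t|\le1/4$, then round $t$ is charged with probability at most $e^{-L}$. So, outside two rare events, $E_1$ holds and every charged round has $|f_t-y_t|>1/4$.

\begin{claim}
In such a run, on a realizable stream, $M\le H/2$ and the algorithm does not halt.
\end{claim}
\begin{proof}
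Fix the run, up to its end or its halting time, and take expectations over the marks. Both $U_t$ and $\FFF_t$ only grow, so an index removed by $\phi$ stays removed. Hence $Y_{t+1}$ arises from $Y_t$ in two steps. First, $t$ is appended if the round is charged and $t\in V^*\cap Y^*$. Then some indices are deleted.

In a charged round, $t$ is appended with probability $pq$, independently of $Y_t$. Also $\E|g_t(Y_t)-y_t|=|f_t-y_t|>1/4$. By Item 3 of Claim~\ref{clm:potential}, the appending steps change $\E\ln\Psi$ by at most $-pqM/8+1$ in total.

The final set $U$ has $M$ elements. By Claim~\ref{clm:lost}, the expected number of deletions is at most $pqM(1/\tau+1/20)\le pqM/16$. By Item 2 of Claim~\ref{clm:potential}, each deletion raises $\ln\Psi$ by less than $1$. With Item 1 we obtain
\[
-d\ln T\le-pqM/16+1.
\]
Thus $M\le32dL/(pq)=640LH/\tau\le H/2$. By Claim~\ref{clm:counters}, the algorithm does not halt.
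\end{proof}

\paragraph{From charged rounds to mistakes.}
Let $w_t=|\pi_t-y_t|$. Round $t$ is charged with conditional probability $rw_t$, so Lemma~\ref{lem:mart} gives $r\sum w_t\le2M+2L$ outside a rare event.

In a mistake round, either $w_t\ge1/2$ or $\hat y_t$ took a value of probability less than $1/2$. The first happens at most $2\sum w_t$ times. The second has conditional probability at most $\min(\pi_t,1-\pi_t)\le w_t$, so by Lemma~\ref{lem:mart} it happens at most $2\sum w_t+L$ times outside a rare event. With probability at least $1-\beta$, the number of mistakes is therefore
\[
O(H/r)=O\big(d^{1+\gamma}\eps^{-2-\gamma}\tau^{10}\big),\qquad\text{where }\tau=L^{O(1)}.
\]

\paragraph{Removing the horizon.}
For $i=1,2,\dots$, serve the next $2^i$ rounds with a fresh copy of the algorithm, using $\eps$, $\delta/2^i$ and $\beta/2^i$. The first $t$ rounds meet $O(\log(2t))$ epochs, and each of them has $L=O(C_k\log(4t/\beta\delta))$. A union bound gives the stated mistake bound for all $t$.

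For privacy, let $G_i$ be the event that the challenge falls in epoch $i$. An adversary against the $i$th copy can simulate all other epochs by itself, and can stop without a challenge if $G_i$ fails. So Theorem~\ref{thm:privacy} gives $\Pr_b[E\cap G_i]\le e^\eps\Pr_{1-b}[E\cap G_i]+\delta/2^i$ for every event $E$ on the view. The events $G_i$ are disjoint, and runs without a challenge have the same probability for both values of $b$. Summing over $i$ completes the proof.\qed

\section{Prediction from a PAC learner: proof of Theorem~\ref{thm:batch}}\label{app:batch}

\subsection{An efficient implementation}

Suppose that $g(z_Y,x)$ is the probability that a randomized training procedure, run on $z_Y$, returns a hypothesis with value $1$ at $x$. Let $\xi=(L(n+T))^{-(k+5)}$. We replace $f_t$ and the charges of nonempty sets by estimates that, outside a rare event, are all within $\xi$ of the true values.

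To estimate $f_t$, train $\lceil L/\xi^2\rceil$ independent teachers before seeing $x_t$, and average their answers. To estimate the weights, note that for $B\subseteq W$,
\[
\hat g_{t,W}(B)=(p(1-p))^{|B|/2}\;\E_{Y\subseteq_pW}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}g_t\big((Y\setminus B)\cup B'\big).
\]
Draw $V$, and then multiply two independent samples of this expression. This gives an unbiased estimate of $\lambda^{-|B|}\mu_t(B)$ that lies in $[-1,1]$. There are at most $(n+T+1)^k$ sets $B$ to consider. By Hoeffding's inequality, polynomially many samples give all the charges to within $\xi$.

\begin{claim}
Theorem~\ref{thm:privacy} and Claims~\ref{clm:counters} and~\ref{clm:lost} hold for this implementation.
\end{claim}
\begin{proof}
The estimates add at most $T\xi\le1$ to the error of a reading. So $E_1$, defined with the true charges, still holds outside two rare events. The two claims use nothing else.

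In the privacy proof, give each world its own independent sampling coins, and include them in $\omega$. The estimates are then determined by the transcript. Along a transcript drawn from world $+$, the estimates of both worlds are accurate outside two rare events. For world $\bot$ this holds because its coins are independent of that transcript. Claims~\ref{clm:round} and~\ref{clm:totals} concern the true values and are unchanged. The difference between the means of a node grows by at most $2T\xi$, and $|u_t|$ grows by at most $8L\xi$, so it stays below $1/L$. The cost is therefore at most twice the previous bound, plus $O\big((n+T+1)^kT^3\xi^2+TL^2\xi^2\big)$. This is still $O(L^{-3})$.
\end{proof}

\subsection{Accuracy}

Run this implementation in the unlabeled model with
\[
k=\lceil2/\gamma\rceil+3,\qquad\theta=\frac\alpha{1000},\qquad H=4rT+\tau,\qquad\lambda=\min\Big\{H^{-1/(k+1)},\ \frac{\theta rn}H\Big\}.
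\]
Let $s=rpqn=r^2\lambda\theta n/\tau^4$. We choose $n$ so that $s\ge mL^3/\alpha$. It suffices that
\[
n\ge L^{O(1)}\left(\frac{m\,T^{1/(k+1)}}{\alpha^2\eps^2}+\frac{\sqrt{mT}}{\alpha^{3/2}\eps}\right).
\]
We have $mT^{1/(k+1)}\le m^{1+\gamma}$ if $T\le m^2$, and $mT^{1/(k+1)}\le\sqrt{mT}$ otherwise. So $n$ can be taken as in the theorem. Note that $n\ge1/\alpha$ and $rn\ge L$.

\paragraph{The base predictor.}
A teacher runs the boosting procedure of Lemma~\ref{lem:boost} on its records. In each stage it calls the PAC learner on $m$ records drawn from the proposed distribution. It makes up to $\lceil4L\rceil$ attempts to obtain weighted error at most $1/4$, and each attempt has its own string of coins for the learner. If a stage fails, or if there are no records, the teacher returns the constant $0$. On every realizable input, its output is consistent with its records with probability at least $1-e^{-L}$.

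Once the learner's coins are fixed, the output has a short \emph{description}: the $O(mL)$ indices used in the successful attempts, together with the numbers of those attempts. There are at most $\exp(O(mL^2))$ descriptions.

\paragraph{The teachers lose few records.}
By Lemma~\ref{lem:mart}, outside two rare events, $|U|\le3rn$ and at most $2rT+L<3H/4$ gates equal $1$. Assume this and $E_1$. Then the algorithm never halts. In the unlabeled model $Y^\circ=Y_t^\circ$ does not depend on $t$. Since $2\lambda M/\tau\le\lambda H\le\theta rn$, Claim~\ref{clm:lost} gives
\begin{equation}\label{eq:lost}
\E|Y^\circ\setminus Y_t|\le4\theta s\qquad\text{for every }t.
\end{equation}

\paragraph{The teachers generalize.}
We use the compression argument of~\cite{LW86}. Over the choice of $U$ and the marks, $Y^\circ\subseteq_{rpq}[n]$ is independent of the data. By the Chernoff bound, $|Y^\circ|\ge s/2$ except with probability $e^{-L}$.

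Fix such a set $Y^\circ$, the learner's coins, and a description that uses indices of $Y^\circ$. At least $s/4$ records of $Y^\circ$ lie outside the description, and they are independent of the described hypothesis $h$. By Lemma~\ref{lem:mart} and a union bound over the descriptions, except with probability $e^{-L}$, all these hypotheses satisfy
\begin{equation}\label{eq:compress}
\error_\DDD(c,h)\le\frac8s\Big(\big|\{i\in Y^\circ:h\text{ errs on }z_i\}\big|+O(mL^2)\Big).
\end{equation}
By Markov's inequality, outside a rare event for the data and $U$, the conditional probability that~\eqref{eq:compress} fails for some description is at most $200e^{-L}/(\beta\delta)\le\alpha/100$. This statement does not involve the queries.

A teacher that is consistent with $Y_t$ can err within $Y^\circ$ only on $Y^\circ\setminus Y_t$. By~\eqref{eq:lost} and~\eqref{eq:compress}, in every round the expected error of a teacher is at most
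\[
32\theta+O(mL^2/s)+\alpha/100+e^{-L}\le\alpha/10.
\]

\paragraph{The vote is accurate.}
Let $\tilde f_t(x)$ be the average answer at $x$ of the teachers trained for round $t$. By Hoeffding's inequality, outside a rare event their average error is at most $\alpha/5$ in every round. By Markov's inequality, $|\tilde f_t(x)-c(x)|\le1/4$ for all $x$ outside a set of $\DDD$-measure at most $4\alpha/5$.

Draw $\zeta_t$ uniformly from $[0,1]$ before the round, and let
\[
h_t(x)=\one\Big[\zeta_t<1/\big(1+e^{-4L(\tilde f_t(x)-1/2)}\big)\Big].
\]
Then $h_t(x_t)$ has the distribution that \Alg\ prescribes. Outside a rare event, $e^{-L}<\zeta_t<1-e^{-L}$ for all $t$. In that case $h_t(x)=c(x)$ whenever $|\tilde f_t(x)-c(x)|\le1/4$, so $\error_\DDD(c,h_t)\le\alpha$ for all $t$. We have excluded fewer than ten rare events, whose total probability is less than $\beta$.\qed

\end{document}
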